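# SORREL: Learning Relevance Online Faster than Exhaustive Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** In diagnosis, intrusion detection and recommendation, a learner sees $D$ types of contexts, and the reward of each action depends on an unknown set of at most $k$ of them. Known online algorithms have regret whose time order depends only on $k$. However, when contexts arrive arbitrarily, they spend about $D^k$ operations or more examining every candidate set. We show that this search can be avoided, even against an adaptive adversary. Our algorithm learns any Boolean function of $k$ out of $D$ variables with $2^{O(k)}\log D$ mistakes and total update time $2^{O(k)}D^{0.8k+1}$, up to logarithmic factors. With arbitrary labels it has sublinear regret against all such functions, with the same exponent of $D$. For Lipschitz contextual bandits with an unknown relevance relation, it attains regret $\tilde O(T^{1-\theta/(k+2)})$ for any fixed $\theta\in(0,1)$, in time $D^{\gamma k}\,\mathrm{poly}(2^k,D,T)$ with $\gamma<1$. Every time order of regret above the minimax order is therefore compatible with a constant-factor saving in the exponent of the search.

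## I. Introduction

A treatment may depend on a handful of measurements in a large medical record, and an attack may show in a few fields of a network packet. A learner that acts on such data has to discover the useful fields while it makes decisions. It cannot count on a convenient data distribution, because the stream may drift or react to those decisions.

Tekin and van der Schaar [1] modeled this task as a contextual bandit with a *relevance relation*. Their algorithm, RELEAF, allows arbitrary context arrivals, and the time order of its regret depends only on the number $k$ of relevant types. The dimension $D$ returns in the computation, since RELEAF keeps estimates for all $\binom{D}{2k}$ tuples of types. The difficulty is present even with binary contexts, full feedback and no noise. That case is the online learning of *$k$-juntas*, which are functions of $k$ out of $D$ variables. Its classical solution runs Winnow [8] on all conjunctions of length $k$ and takes about $D^k$ operations per step.

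Faster junta learners are known for independent uniform contexts [9], [10]. They use the fact that distinct products of coordinates are then uncorrelated, which an adversary can easily destroy. We show that the learner can create a substitute for this property through its own forecasts. Our contributions are as follows.

- We propose *Sampling and Outlier Recovery for RElevance Learning* (SORREL). It keeps its forecast errors nearly uncorrelated with all products of $k$ coordinates, on every data sequence, without enumerating the products (Theorem 1).
- SORREL learns $k$-juntas with $2^{O(k)}\log D$ mistakes in time $D^{0.8k}\mathrm{poly}(2^k,D)$. The same holds for decision trees of depth $k$ (Theorem 2). With adversarial labels, it competes with the best $k$-junta in hindsight (Theorem 3).
- In the model of [1], we give a tradeoff between regret and computation that approaches the minimax time order (Theorem 4). One point of the tradeoff improves the time order of RELEAF for every $k\ge2$, even with costly observations. It also reduces the dependence on $D$ to logarithmic in the regret and to $D^{0.95k+1}$ in the running time.

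To our knowledge these are the first online algorithms for general juntas with running time $D^{\gamma k+O(1)}$ for a constant $\gamma<1$. The saving is asymptotic. It concerns large $k$ and, in Theorems 3 and 4, horizons up to a small power of $D^k$.

Section II discusses related work and Section III states the problem. Section IV presents SORREL and its guarantees, and Section V concludes. The longer proofs are in the appendices.

## II. Related Work

### A. Multi-armed bandits

If the $k$ relevant types are known and observations are free, the minimax regret has order $T^{1-1/(k+2)}$ up to logarithmic factors [3], [4]. RELEAF [1] and its extension to high-dimensional actions [2] handle unknown relevant types by enumerating $2k$-tuples. To turn forecasts into actions, we use the inverse gap weighting rule of Abe and Long [5], as analyzed by Foster and Rakhlin [6].

### B. Learning juntas

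The junta problem is a standard formulation of relevant feature selection [7]. For noiseless uniform examples, Mossel, O'Donnell and Servedio [9] obtained the exponent $0.704k$, and Valiant [10] improved it to $0.6k$. With random label noise, Valiant's exponent is $(\omega/3+\epsilon)k<0.8k$, where $\omega$ is the matrix multiplication exponent. We reach this exponent with adversarial contexts and labels.

In the mistake-bound model, savings are known for sparse parities [11] and, relative to time $2^D$, for several circuit classes [12], [13]. Vardi [14] rules out polynomial-time learning of juntas of logarithmic size under a lattice assumption. Table I compares the general algorithms.

**Table I.** Learning $k$-juntas. Factors polynomial in $2^k$, $D$, the horizon and the accuracy parameters are omitted.

| | Contexts | Labels | Time |
|---|---|---|---|
| [8] | adversarial | noiseless | $D^{k}$ |
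| [9] | uniform | noiseless | $D^{0.704k}$ |
| [10] | uniform | noiseless | $D^{0.6k}$ |
| [10] | uniform | random noise | $D^{0.8k}$ |
| This paper | adversarial | noiseless or adversarial | $D^{0.8k}$ |

### C. Finding outlier correlations

Valiant [10], Karppa, Kaski and Kohonen [15], and Alman [16] find strongly correlated pairs of vectors in subquadratic time, provided that almost all other pairs are weakly correlated. Our search routine (Lemma 4) is a version of their method for $k$-tuples, and its exponents are those of [15]. We include a proof for completeness. The new step is to enforce its precondition against an adversary and to convert its output into regret bounds.

### D. Prediction with many experts

Hazan and Koren [17] combine a random sample of experts with leaders supplied by an exact optimization oracle. SORREL has a similar two-part structure, but it uses no oracle. Its forecasting rule is defensive forecasting [18] with an exponential potential, as in [19], and it admits new experts in the manner of [20]. The passage from uncorrelated errors to small loss follows the idea of [21].

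## III. Problem Formulation and Preliminaries

### A. Notation

Let $[n]=\{1,\dots,n\}$. For $z\in\{-1,1\}^n$ and a tuple $v\in[n]^k$, let $z^v=\prod_{l=1}^k z_{v_l}$. A function has *weight at most $W$* if it can be written as $\sum_v f_vz^v$ with $\sum_v|f_v|\le W$. If one coordinate of $z$ is always $1$, every polynomial of degree at most $k$ has such an expansion. Parseval's identity and the Cauchy–Schwarz inequality give the following.

**Fact 1.** A function of $d$ bits with values in $[-c,c]$ is a linear combination of parities of these bits, with coefficients whose absolute values sum to at most $c\,2^{d/2}$.

Running time counts operations on real numbers, including exponentials and logarithms. Let $\omega(b)$ be the exponent of multiplying a $P\times P^b$ matrix by a $P^b\times P$ matrix. We use $\omega=\omega(1)<2.372$ [22] and $\omega(0.3)=2$ [23]. For $\theta\in(0,1)$, define

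$$
\gamma(\theta):=\min_{b\in\{0.3,\,1\}}\frac{\omega(b)}{2+b(1-\theta)} .\tag{1}
$$

Then $\gamma(\theta)<1$ for every $\theta\in(0,1)$, and $\gamma(\theta)\to\omega/3$ as $\theta\to0$. In particular,

$$
\gamma(1/30)<0.8,\qquad \gamma(1/2)<0.94,\qquad \gamma(0.6)<0.95 .
$$

Throughout, we fix $\theta\in(0,1)$ and $\gamma\in(\gamma(\theta),1)$. Hidden constants may depend on both. We assume $2\le k\le D$ and $0<\delta<1/2$.

### B. Problem formulation

There are $A$ actions. Each action $a$ has an unknown set $\mathcal R(a)\subset[D]$ of at most $k$ relevant types. At time $t$ a context vector $x_t\in[0,1]^D$ arrives, and it may depend on the entire past. The learner selects an action $\alpha_t$ and decides whether to observe its reward ($\beta_t=1$) at cost $c_O\ge0$. Given the past, the context and these decisions, the reward $r_t\in[0,1]$ has mean $\mu(\alpha_t,x_t)$.

**Similarity Assumption [1].** For all $a,x,x'$,
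$$|\mu(a,x)-\mu(a,x')|\le L\,\|x_{\mathcal R(a)}-x'_{\mathcal R(a)}\|_2 .$$

The regret is

$$
R(T):=\sum_{t=1}^T\Big(\max_a\mu(a,x_t)-\mu(\alpha_t,x_t)+c_O\beta_t\Big).
$$

We also consider *binary prediction*. There $x_t\in\{-1,1\}^D$, and the learner predicts a label $y_t\in\{0,1\}$, which is then revealed.

Both problems will be reduced to a *forecasting problem*. In each of at most $T$ rounds, the learner sees $z_t\in\{-1,1\}^n$, announces $\hat y_t\in[0,1]$, and then sees $y_t\in[0,1]$. Its error is $e_t:=y_t-\hat y_t$. The adversary may see every random choice that the learner has already made.

## IV. Online Learning of Relevance without Exhaustive Search

### A. Sampling and Outlier Recovery for Relevance Learning

Define the *correlation* of a tuple $v$ after round $t$ as

$$
c_t(v):=\frac1T\sum_{s\le t}e_s z_s^v .
$$

SORREL keeps all correlations small in three ways.

- It maintains a pool of tuples, initially a random sample, and forecasts so that no member accumulates much correlation of either sign.
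- Since the sample is random, only a few tuples outside the pool can then have appreciable correlation.
- Since there are only a few, those with large correlation can be found by fast matrix multiplication. They are added to the pool.

Let $b$ attain the minimum in (1), and set

$$
N=n^k,\qquad \ell=\ln(2N+2),\qquad \eta=\sqrt{\ell/T},\qquad \tau=5\eta,\qquad \rho=\tau^{\theta},
$$
$$
\kappa=2+b(1-\theta),\qquad P=N^{1/\kappa},
$$
$$
K_0=\Big\lceil \frac NP\,\ln\frac{3\cdot 2^{nT}(2T+1)^T}{\delta}\Big\rceil,\qquad
K_1=\Big\lceil \frac{2}{\eta^{2}}\ln\frac{6T\,2^n}{\delta}\Big\rceil .
$$

The input also includes a continuous function $h:[0,1]\to[0,1]$ with at most three linear pieces, which is chosen for each application. If $\tau>1/2$, SORREL always forecasts $0$. Otherwise it runs as in Fig. 1.

> **Fig. 1.** Pseudocode for SORREL.
>
> **Initialize.** Draw $K_0$ independent uniform tuples from $[n]^k$, and let $\mathcal P_0$ be the set obtained. Set $\mathcal P=\mathcal P_0$. Set the scores $S_0$ and $S(v)$, $v\in\mathcal P$, to zero.
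>
> For $t=1,\dots,T$:
>
> 1. **Prepare.** Let
> $$\Phi=\cosh(\eta S_0)+\sum_{v\in\mathcal P}\cosh(\eta S(v)),$$
> $$g_0=\frac{\sinh(\eta S_0)}{\Phi},\qquad g(z)=\sum_{v\in\mathcal P}\frac{\sinh(\eta S(v))}{\Phi}\,z^v .$$
> Draw $K_1$ independent functions. Each is $\mathrm{sign}(S(v))z^v$ with probability $|\sinh(\eta S(v))|/\Phi$ for $v\in\mathcal P$, and is zero with the remaining probability. Let $\hat g$ be their average.
> 2. **Forecast.** Observe $z_t$ and let $F(u)=\hat g(z_t)+g_0h(u)$. If $F(0)\le0$, set $\hat y_t=0$. Otherwise, if $F(1)\ge0$, set $\hat y_t=1$. Otherwise let $\hat y_t$ be a root of $F$ in $(0,1)$.
> 3. **Score.** Observe $y_t$. Add $e_th(\hat y_t)$ to $S_0$, and add $e_tz_t^v$ to $S(v)$ for each $v\in\mathcal P$.
> 4. **Search.** Run the routine of Lemma 4 (Appendix A), with failure probability $\delta/(3T)$, to list the tuples with $|c_t(v)|\ge\rho$. Add each listed tuple that is not in $\mathcal P$ to $\mathcal P$, with score zero.

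An *update* consists of steps 3 and 4 together with step 1 of the next round. The first execution of step 1 counts as part of the initialization.

### B. Why does SORREL not predict with a single set of types?

RELEAF exploits by selecting one estimated relevant tuple for each action. In binary prediction, committing to a single tuple is itself an obstacle to speed. The following standard reduction shows this.

**Lemma 1.** Let $k\ge3$ and $0<\epsilon\le1$. Suppose that a learner always predicts with an explicitly listed $k$-junta. Suppose also that, on every sequence labeled by a $k$-junta, with probability at least $2/3$ it makes $O(D^{k-1-\epsilon})$ mistakes and spends $O(D^{k-\epsilon})$ word operations in total on initialization and on these mistakes. Then the randomized Strong Exponential Time Hypothesis is false.

*Proof.* Take a graph on $D$ vertices and write contexts as $0/1$ vectors. Label the zero vector $0$, and label the indicator of each closed neighborhood $1$. The variables of any consistent junta form a dominating set. Conversely, the disjunction over a dominating set is consistent.

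Repeatedly give the learner an example on which its current junta errs, and stop when there is none or a budget is exceeded. This decides, with bounded error and in time $O(D^{k-\epsilon})$, whether there is a dominating set of size $k$. By [24], such an algorithm for any $k\ge3$ refutes the hypothesis. ∎

SORREL avoids this obstacle by combining many tuples and never identifying a best one. It also controls correlations of both signs. An ordinary regret bound against the sampled tuples would be one-sided, and would not give the precondition of the search.

### C. Analysis of SORREL for forecasting and binary prediction

The following theorem is the basis of the other results.

**Theorem 1.** Let $\Delta:=10\,T(\ell/T)^{\theta/2}$. Against any adaptive adversary, with probability at least $1-\delta$, SORREL satisfies

$$
\Big|\sum_{s\le t}e_sz_s^v\Big|\le\Delta
\qquad\text{and}\qquad
\Big|\sum_{s\le t}e_sh(\hat y_s)\Big|\le\Delta
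$$

for all $t\le T$ and all $v\in[n]^k$. The initialization and each update take

$$
2^{O(k)}\,n^{\gamma k+1}\,T\,\mathrm{polylog}(nT/\delta)
$$

operations. Each forecast takes $O(kT(n+\log(T/\delta)))$ operations.

*Proof.* See Appendix A. ∎

For binary prediction we take $z_t=(x_t,1)$, so that $n=D+1$ and $\ell=O(k\log D)$. We first treat noiseless labels.

**Theorem 2.** Let $W\ge1$ be given. Suppose that some polynomial $f$ of degree at most $k$ and weight at most $W$ satisfies $(2y_t-1)f(x_t)\ge1$ for all $t$. There is a learner that, with probability at least $1-\delta$, makes at most $(10W)^{2/\theta}\ell$ mistakes on the whole sequence, however long it is. Its total time for initialization and updates is

$$
(2^kW)^{O(1)}D^{\gamma k+1}\,\mathrm{polylog}(D/\delta),
$$

and each prediction takes $\mathrm{poly}(D,W,\log(1/\delta))$ operations.

In particular, $k$-juntas are learned with $O(2^{k/\theta}k\log D)$ mistakes and total update time $2^{O(k)}D^{\gamma k+1}\mathrm{polylog}(D/\delta)$.

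*Proof.* Run SORREL with $h=0$ and $T=\lfloor(10W)^{2/\theta}\ell\rfloor+1$. The function $F$ is then constant, so $\hat y_t\in\{0,1\}$, and we use $\hat y_t$ as the prediction. Update only after a mistake, and stop updating after $T$ mistakes. The mistaken examples form an adaptively chosen sequence, so Theorem 1 applies to them.

On a mistake, $e_t=2y_t-1$, and hence $e_tf(x_t)\ge1$. If $T$ mistakes occur on the event of Theorem 1, then summing over them gives

$$
T\le\sum_t e_tf(x_t)\le W\Delta=10\,WT(\ell/T)^{\theta/2}<T,
$$

a contradiction. The time bounds follow from Theorem 1. For a junta, let $f$ be its $\pm1$-valued version. Its weight is at most $2^{k/2}$ by Fact 1. ∎

The choice $\theta=1/30$ gives the exponent $0.8k+1$. The choice $\theta=1/2$ gives $O(4^kk\log D)$ mistakes with exponent $0.94k+1$.

A conjunction of at most $k$ literals has weight at most $1$. Theorem 2 therefore also covers decision trees of depth $k$, with $W=2^k$, and disjunctions of $s$ such conjunctions, with $W=2s+1$.

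The next theorem makes no assumption on the labels.

**Theorem 3.** Let $h$ equal $0$ on $[0,\frac12-\frac1{2T}]$, equal $1$ on $[\frac12+\frac1{2T},1]$, and be linear in between. Predict $1$ with probability $h_t:=h(\hat y_t)$, using a coin tossed after the label is fixed. The probability of a mistake is then $|h_t-y_t|$. Against any adaptive adversary, with probability at least $1-\delta$, every $k$-junta $f$ with values in $\{0,1\}$ satisfies

$$
\sum_{t=1}^T|h_t-y_t|-\sum_{t=1}^T|f(x_t)-y_t|
\le O\!\Big(2^{k/2}\,T^{1-\theta/2}(k\log D)^{\theta/2}\Big).
$$

Each step takes $2^{O(k)}D^{\gamma k+1}T\,\mathrm{polylog}(DT/\delta)$ operations.

*Proof.* Write $f_t=f(x_t)$. Since $y_t\in\{0,1\}$,

$$
|h_t-y_t|-|f_t-y_t|=(f_t-h_t)(2y_t-1)=2e_t(f_t-h_t)+(f_t-h_t)(2\hat y_t-1).
$$

The last term is nonpositive when $|2\hat y_t-1|\ge1/T$, and it is at most $1/T$ otherwise. By Fact 1 and Theorem 1, the sum over $t$ is at most $2(2^{k/2}+1)\Delta+1$. ∎

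### D. Regret bound for general relevance relations

We now return to the bandit problem. Choose an observation rate $q\in[T^{-1/2},1]$, and let

$$
\lambda:=\max\Big\{1,\ \Big(\frac{qT}{\ln(2DT)}\Big)^{\theta/(k+2)}\Big\}.
$$

Let $m=2^J$ be the largest power of two that is at most $\lambda$. Divide $[0,1]$ into $m$ equal intervals. For each type $i$, list all $m$ parities of the $J$ bits that index the interval containing $x_i$. These lists together form a vector $z(x)\in\{-1,1\}^n$ with $n=Dm$.

Run one copy of SORREL for each action, with $h(u)=u$, horizon $T_0=\lceil2qT\rceil$ and $\delta=1/(3AT)$. At time $t$, proceed as follows.

1. Obtain each copy's forecast $\hat y_t(a)$ on $z(x_t)$, and let $\hat a$ maximize it.
2. Draw $\alpha_t$ from the distribution $\pi_t$ that has
$$\pi_t(a)=\frac1{A+\lambda(\hat y_t(\hat a)-\hat y_t(a))}\qquad(a\ne\hat a)$$
and gives the remaining probability to $\hat a$.
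3. Independently, with probability $q$, observe the reward and use it to update the copy for $\alpha_t$. A copy that has had $T_0$ updates is not updated again.

**Theorem 4.** Under the Similarity Assumption, for any adaptive context arrivals,

$$
\mathrm E[R(T)]\le c_O\,qT+C\,A\,T\ln(2T)\Big(\frac{\ln(2DT)}{qT}\Big)^{\theta/(k+2)},
$$

where $C$ depends only on $k$ and $L$. Each update, and the initialization of each copy, takes $2^{O(k)}D^{\gamma k+1}T^2\,\mathrm{polylog}(ADT)$ operations. A step without an observation takes $\mathrm{poly}(A,D,T)$ operations.

In particular, for fixed $k,L,A,c_O$, and with $\tilde O$ hiding logarithms of $D$ and $T$:

(i) If $c_O=0$, the choice $q=1$ gives $\mathrm E[R(T)]=\tilde O(T^{1-\theta/(k+2)})$.

(ii) If $c_O>0$, the choice $q=T^{-\theta/(k+2+\theta)}$ gives $\mathrm E[R(T)]=\tilde O(T^{1-\theta/(k+2+\theta)})$.

*Proof.* See Appendix B. ∎

**Remark 1.** As $\theta\to1$, the time order in (i) tends to the minimax order for known relevant types. We do not obtain a saving in time at $\theta=1$ itself.

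**Remark 2.** The regret exponent of RELEAF in [1, Theorem 5] equals
$$1-\frac{1}{k+2+\sqrt{(k+2)^2-1}}.$$
For $\theta=0.6$, the exponent in (ii) is $1-1/(1+\frac53(k+2))$. This is smaller for every $k\ge2$, and we may take $\gamma=0.95$. RELEAF also bounds the loss in each individual exploitation step, whereas Theorem 4 bounds only the expected total.

## V. Conclusion

Arbitrary context arrivals do not force a learner to examine every set of $k$ types. Forecasting against a random sample of tuples leaves few tuples correlated with the errors, and the strongly correlated ones can then be found by matrix multiplication. This gives mistake bounds, adversarial regret bounds and bandit regret bounds with at most logarithmic dependence on $D$, in time $D^{\gamma k+O(1)}$ for $\gamma<1$.

Two questions remain. One is whether such a saving is possible at exactly the minimax regret. The other is whether the exponent in Theorem 3 can go below $\omega/3$. That would also improve on [10] for distinguishing a noisy sparse parity from random labels under the uniform distribution.

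## Appendix A: Proof of Theorem 1

We have $\Delta=10\eta^\theta T\ge2\rho T$. If $\tau>1/2$, then $\Delta>T$ and the theorem is immediate. Assume from now on that $\tau\le1/2$. Then

$$
1/T\le\eta\le1/10,\qquad \tau<\rho<1,\qquad \tau^{-2}\le T .
$$

We prove three lemmas. The first bounds the scores, whichever tuples the search adds.

**Lemma 2.** With probability at least $1-\delta/3$, all scores are at most $3\eta T$ in absolute value at all times.

*Proof.* Given the past, $\hat g(z)$ is an average of $K_1$ independent variables in $[-1,1]$ with mean $g(z)$. By Hoeffding's inequality,

$$
\Pr\big(|\hat g(z)-g(z)|>\eta\big)\le2e^{-K_1\eta^2/2}\le\frac{\delta}{3T2^n}.
$$

Hence, with probability at least $1-\delta/3$, we have $|\hat g(z)-g(z)|\le\eta$ for all $z$ in all rounds. Assume that this event holds.

Step 2 guarantees $e_tF(\hat y_t)\le0$ for every $y_t\in[0,1]$. In its first case, $e_t\ge0\ge F(0)$. In its second case, $e_t\le0\le F(1)$. In its third case, $F(\hat y_t)=0$. Therefore

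$$
e_t\big(g(z_t)+g_0h(\hat y_t)\big)\le\eta .\tag{2}
$$

For $|w|\le1$, the inequality $\exp(w)\le1+w+w^2$ gives

$$
\cosh(u+w)\le(1+w^2)\cosh u+w\sinh u .
$$

Apply this to each term of $\Phi$ and use (2). It follows that step 3 multiplies $\Phi$ by at most $1+2\eta^2$. Each tuple that enters the pool adds $1$ to $\Phi$. By induction, after $t$ rounds,

$$
\Phi\le(1+2\eta^2)^t(1+|\mathcal P|)\le(N+1)\exp(2\ell).
$$

Every score $S$ thus satisfies $\exp(\eta|S|)\le2\Phi\le\exp(3\ell)$. This gives $|S|\le3\ell/\eta=3\eta T$. ∎

In the next two lemmas, *data* means any $z_1,\dots,z_T\in\{-1,1\}^n$ and $e_1,\dots,e_T\in[-1,1]$, and we write $c(v)=\frac1T\sum_se_sz_s^v$. Shorter sequences are padded with zero errors. The following lemma holds for all data simultaneously, which is why the adversary may be allowed to know the pool.

**Lemma 3.** With probability at least $1-\delta/3$, the initial pool has the following property. For all data such that $|c(v)|\le3\eta$ for every $v\in\mathcal P_0$, at most $P$ tuples in $[n]^k$ have $|c(v)|>\tau$.

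*Proof.* Call data *rounded* if every error is a multiple of $1/T$. There are $2^{nT}(2T+1)^T$ choices of rounded data. For each choice, consider the set of tuples whose correlation exceeds $4\eta$ in absolute value. If this set has more than $P$ elements, then $\mathcal P_0$ misses it with probability at most $\exp(-K_0P/N)$. By the choice of $K_0$, with probability at least $1-\delta/3$ the initial pool meets every such set.

On this event, take any data for which more than $P$ tuples have $|c(v)|>5\eta$. Rounding the errors changes each correlation by at most $1/T\le\eta$. Thus more than $P$ tuples exceed $4\eta$ after rounding, and one of the tuples that do so lies in $\mathcal P_0$. For that tuple, the original data give $|c(v)|>3\eta$. ∎

**Lemma 4** (outlier search, after [10], [15]). For $0<\delta'<1/2$, there is a randomized routine that, on any data, returns at most $P$ tuples and uses

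$$
2^{O(k)}N^\gamma\, nT\,\mathrm{polylog}(nT/\delta')
$$

operations. If at most $P$ tuples have $|c(v)|>\tau$, then with probability at least $1-\delta'$ it returns exactly the tuples with $|c(v)|\ge\rho$.

*Proof.* We partition the tuples into boxes, test all boxes at once, and then inspect the few that are flagged.

*Parameters.* Partition $[n]$ into $B=\lceil n^{2/\kappa}\rceil\le n$ groups, each of size at most $\lceil n/B\rceil$. A *box* is a product $X=X_1\times\dots\times X_k$ of groups. Its size is at most

$$
G:=\lceil n/B\rceil^k\le2^kN/P^2=2^kP^{b(1-\theta)} .
$$

Let $G'=2^{k+6}G$. Let $p$ be the least positive integer with $(\rho/\tau)^{2p}\ge G'$, and let $M=\lceil G'\rho^{-2p}\rceil$. Since $\rho/\tau\ge2^{1-\theta}$, we have $p=O(k\log(2n))$. The minimality of $p$ gives $\tau^{-2(1-\theta)(p-1)}<G'$, and so $\rho^{-2p}\le\tau^{-2}(G')^{\theta/(1-\theta)}$. Consequently,

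$$
M\le2T(G')^{1/(1-\theta)}\le2^{O(k)}TP^b .\tag{3}
$$

*One trial.* For each $j\in[M]$, draw $p$ independent uniform indices from $[T]$. Let $\tilde e_j$ be the product of the corresponding errors, and let $\tilde z_j$ be the coordinatewise product of the corresponding vectors. Then

$$
\hat c(v):=\frac1M\sum_{j}\tilde e_j\tilde z_j^{\,v}
$$

has mean $c(v)^p$ and variance at most $1/M$. Draw independent uniform signs $\sigma_{l,i}$ for $l\in[k]$ and $i\in[n]$. For each box $X$, define

$$
Y(X):=\sum_{v\in X}\hat c(v)\prod_{l=1}^k\sigma_{l,v_l}
=\frac1M\sum_{j=1}^M\tilde e_j\prod_{l=1}^k\Big(\sum_{i\in X_l}\sigma_{l,i}\tilde z_{j,i}\Big).\tag{4}
$$

The box receives a *vote* if $|Y(X)|\ge\rho^p/2$.

Call a box *quiet* if all its tuples have $|c(v)|\le\tau$. The sign products for distinct tuples are orthogonal. A quiet box therefore satisfies

$$
\mathrm E[Y(X)^2]\le G(\tau^{2p}+1/M)\le2G\rho^{2p}/G' .
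$$

By Markov's inequality, it receives a vote with probability at most $8G/G'=2^{-k-3}$.

Call a box *heavy* if it contains a tuple $v$ with $|c(v)|\ge\rho$. By Chebyshev's inequality, $|\hat c(v)|\ge\rho^p/2$ with probability at least $1-4/G'\ge1/2$. Condition on sampled indices for which this holds, and on all signs other than $\sigma_{1,v_1},\dots,\sigma_{k,v_k}$.

Then $Y(X)$ is a multilinear polynomial in these $k$ signs, and the coefficient of their full product is $\hat c(v)$. This coefficient is the average of $Y(X)\prod_l\sigma_{l,v_l}$ over the $2^k$ assignments. Hence at least one assignment has $|Y(X)|\ge|\hat c(v)|$. A heavy box thus receives a vote with probability at least $2^{-k-1}$.

*The routine.* Run $Q=\lceil2^{k+5}\ln(N/\delta')\rceil$ independent trials, and flag the boxes with at least $2^{-k-2}Q$ votes. If more than $P$ boxes are flagged, return nothing. Otherwise compute $c(v)$ for every tuple in the flagged boxes. Return those with $|c(v)|\ge\rho$ if there are at most $P$ of them, and return nothing otherwise.

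By the multiplicative Chernoff bounds, a given quiet box is flagged, or a given heavy box is missed, with probability at most $\exp(-2^{-k-5}Q)\le\delta'/N$. There are at most $N$ boxes. Under the hypothesis of the lemma, at most $P$ boxes are not quiet, and at most $P$ tuples reach $\rho$. The output is therefore correct with probability at least $1-\delta'$.

*Running time.* Split the product in (4) into its first $\lceil k/2\rceil$ factors and its last $\lfloor k/2\rfloor$ factors. All values $Y(X)$ are then the entries of a single product of a $B^{\lceil k/2\rceil}\times M$ matrix and an $M\times B^{\lfloor k/2\rfloor}$ matrix. We have

$$
B^{\lceil k/2\rceil}\le2^knP,\qquad B^{\lfloor k/2\rfloor}\le2^kP .
$$

By (3), this product decomposes into $2^{O(k)}nT$ products of shape $\lceil P\rceil\times\lceil P^b\rceil\times\lceil P\rceil$. Since $\gamma\kappa>\omega(b)$, each costs $O(P^{\gamma\kappa})=O(N^\gamma)$.

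Forming the two matrices costs $O(M(p+k)n+kMB^{\lceil k/2\rceil})$ per trial, and inspecting the flagged boxes costs $O(PGkT)$. Both are within the stated bound, because $P^{1+b}\le P^2\le N^\gamma$. ∎

We now prove the theorem. Each search uses fresh randomness. The probability that some search errs while its precondition holds is therefore at most $\delta/3$. So with probability at least $1-\delta$, no such error occurs and the events of Lemmas 2 and 3 both hold. Assume that this is the case.

For $v\in\mathcal P_0$, the score $S(v)$ equals $Tc_t(v)$. Lemma 2 gives $|c_t(v)|\le3\eta$ for these tuples in every round. By Lemma 3, the precondition of the search holds in every round, and hence every search is correct. In particular, every tuple outside the pool after round $t$ has $|c_t(v)|<\rho$.

It remains to consider a tuple $v$ added in some round $t_0\le t$. It had $|c_{t_0-1}(v)|<\rho$, where $c_0=0$. Round $t_0$ changes $Tc(v)$ by at most $1$, and the change in later rounds equals its score. Therefore

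$$
T|c_t(v)|\le\rho T+1+3\eta T\le\rho T+\tau T\le\Delta .
$$

The bound involving $h$ is Lemma 2 applied to $S_0$.

For the running time, note that $N/P=P^{\kappa-1}\le P^2\le N^\gamma$. The pool thus never has more than

$$
K_0+TP=O\big(N^\gamma nT\log(T/\delta)\big)
$$

members. Step 3 takes $O(k)$ operations per member. Step 1 takes one pass over the pool, followed by $K_1$ binary searches in the cumulative probabilities. Step 4 is covered by Lemma 4, and step 2 takes $O(kK_1)$ operations. ∎

## Appendix B: Proof of Theorem 4

If $qT\le\ln(2DT)$, the regret bound is trivial. Assume otherwise, so that

$$
\lambda^{k+2}=\big(qT/\ln(2DT)\big)^\theta,\qquad \lambda/2<m\le\lambda .
$$

In subsections A to C, hidden constants depend only on $k$ and $L$.

### A. Approximation of the expected rewards

Fix an action $a$, and enlarge $\mathcal R(a)$ to exactly $k$ types. For $0\le j\le J$, let $f_{a,j}$ be the piecewise constant function obtained by averaging $\mu(a,\cdot)$ over dyadic cubes of side $2^{-j}$ in these types. The Similarity Assumption gives

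$$
\|f_{a,J}-\mu(a,\cdot)\|_\infty\le\varepsilon:=L\sqrt k/m,
\qquad
\|f_{a,j}-f_{a,j-1}\|_\infty\le L\sqrt k\,2^{1-j}.
$$

The difference $f_{a,j}-f_{a,j-1}$ is a function of $jk$ bits. Each parity of these bits is a product of $k$ coordinates of $z(x)$. By Fact 1 and $k\ge2$, the function $f_a:=f_{a,J}$ has weight at most

$$
1+2L\sqrt k\sum_{j=1}^J2^{j(k/2-1)}\le W:=1+2L\sqrt k\,J\,\lambda^{k/2-1}.\tag{5}
$$

### B. Error of the forecasts

Let $d_t(a)=\mu(a,x_t)-\hat y_t(a)$, and define

$$
V:=\mathrm E\sum_{t=1}^T\sum_a\pi_t(a)d_t(a)^2,
$$
$$
Z:=\sum_{t=1}^T\beta_t\big(r_t-\hat y_t(\alpha_t)\big)\big(f_{\alpha_t}(x_t)-\hat y_t(\alpha_t)\big).
$$

Given the past and $x_t$, the $t$-th term of $Z$ has mean

$$
q\sum_a\pi_t(a)\,d_t(a)\big(d_t(a)+f_a(x_t)-\mu(a,x_t)\big).
$$

Since $d(d+w)\ge(d^2-w^2)/2$ for all real $d$ and $w$,

$$
\mathrm E[Z]\ge\frac q2\,(V-\varepsilon^2T).\tag{6}
$$

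Consider the event that at most $T_0$ rewards are observed and that the conclusion of Theorem 1 holds for every copy. Since $qT\ge\sqrt T$, its complement has probability at most

$$
\exp(-qT/3)+1/(3T)=O(1/T).
$$

On this event, Theorem 1 with $h(u)=u$ and (5) give $Z\le A(W+1)\Delta$, where $\Delta=10T_0(\ell/T_0)^{\theta/2}$. In all cases $Z\le T$. Combining these bounds with (6),

$$
V\le\varepsilon^2T+\frac{2A(W+1)\Delta}{q}+O(1/q).
$$

We have $qT\le T_0\le3qT$ and $\ell=O(\ln(2DT))$. Thus $\Delta/q=O(T\lambda^{-(k+2)/2})$. Also $\varepsilon^2=O(\lambda^{-2})$ and $1/q\le\sqrt T\le T/\lambda^2$. Using (5) and $J=O(\ln(2T))$, we obtain

$$
V=O\big(AT\ln(2T)/\lambda^2\big).\tag{7}
$$

### C. From forecasts to regret

This step is the argument of [6]. Fix a time and suppress its index. Let $a^*$ be an optimal action, and let $\Gamma(a)=\hat y(\hat a)-\hat y(a)\ge0$. The definition of $\pi$ gives

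$$
1/\pi(a)\le A+\lambda\Gamma(a)\quad\text{for all }a,
\qquad
\sum_a\pi(a)\Gamma(a)\le(A-1)/\lambda .
$$

The expected loss of reward in this step equals

$$
\sum_a\pi(a)\Gamma(a)-\Gamma(a^*)+d(a^*)-\sum_a\pi(a)d(a).
$$

By the arithmetic–geometric mean inequality,

$$
d(a^*)\le\frac1{\lambda\pi(a^*)}+\frac\lambda4\pi(a^*)d(a^*)^2
\le\frac A\lambda+\Gamma(a^*)+\frac\lambda4\sum_a\pi(a)d(a)^2,
$$
$$
-\sum_a\pi(a)d(a)\le\frac1\lambda+\frac\lambda4\sum_a\pi(a)d(a)^2 .
$$

The loss is therefore at most $2A/\lambda+\frac\lambda2\sum_a\pi(a)d(a)^2$. Summing over time and using (7),

$$
\mathrm E[R(T)]\le c_OqT+\frac{2AT}{\lambda}+\frac\lambda2V
=c_OqT+O\big(AT\ln(2T)/\lambda\big).
$$

This is the stated bound. Parts (i) and (ii) follow by substitution. The rate in (ii) is admissible because $\theta/(k+2+\theta)<1/2$.

### D. Running time

Apply Theorem 1 with $n=Dm$ and horizon $T_0\le3T$. Since $m^{\gamma k+1}\le\lambda^{k+2}\le T$, each initialization or update takes $2^{O(k)}D^{\gamma k+1}T^2\,\mathrm{polylog}(ADT)$ operations. A step without an observation only computes $z(x_t)$, the $A$ forecasts and $\pi_t$. This takes $\mathrm{poly}(A,D,T)$ operations. ∎
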